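# OhmScope: How Much Money Can Be Laundered Undetected in a Poisson Transfer Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the transfer graph of a bank, how much money can be laundered through it before any detector can notice? We answer this question when honest transfers are independent Poisson counts with known rates. Launderers may add, cancel and reroute transfers along chains of any length, provided that no inner account's balance changes.

View the graph as an electrical network whose conductances are the variances of the honest traffic. Let $C$ be the effective conductance between sources and destinations. Suppose that amounts are bounded integers, that unit transfers carry a constant share of each edge's variance, and that effective resistances are at most $R\le c/\log n$, where $n$ is the number of nodes and $c$ is a small constant. We prove that the least possible sum of false-alarm and miss probabilities against $F$ laundered units is
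$$2\Phi\big(-F/(2\sqrt C)\big)+O(\sqrt R),$$
where $\Phi$ is the standard normal distribution function. A detector based on one Laplacian solve, OhmScope, attains this value.

For unit amounts we also determine the optimal error on every graph, and approach it in randomized time polynomial in the graph size and the expected number of transfers. Finally, for unit amounts and sufficiently dispersed routes, we prove the corresponding law for launderers who can only add transfers, whether or not they see the honest ones.

## Introduction

Given a large graph of money transfers, what is the largest flow that can pass through it unseen? FlowScope (Li et al. 2020) starts from the observation that laundered money must leave the middle accounts it enters. Its authors bound the amount per account that can escape their algorithm. That bound concerns one algorithm and one middle layer, and it weakens as camouflage grows. It leaves open how much the best detector can learn from the conservation of money.

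We determine this limit in a probabilistic model of honest traffic. With real-valued Gaussian amounts, linear algebra would give the answer as an effective conductance. Ledgers, however, consist of whole transfers, most edges may be empty, and every inner account imposes an exact integer constraint. A detector can use arbitrary nonlinear functions of all these balances, and on some graphs this helps greatly. Our main theorem shows that it gives almost no help once every account is connected with conductance of order $\log n$, whatever the depth or shape of the graph.

Our contributions are as follows.

- **A sharp square-root law.** For bounded integer amounts, a constant share of unit transfers, and resistances at most $c/\log n$, we find the optimal detection error for every laundered amount, including the leading constant (Theorem 1). Cycles and arbitrary balanced camouflage are allowed.
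- **A scalable detector.** In the same setting, OhmScope attains that error with one Laplacian solve and one pass over the ledger.
- **An answer on every graph.** For unit amounts, a conditional variance replaces the conductance and no resistance condition is needed. A randomized polynomial-time detector comes arbitrarily close to the optimum (Theorem 2).
- **Weak launderers.** For unit amounts and dispersed routes, sending independent random chains is asymptotically optimal among all strategies that only add transfers (Theorem 3).

Our detectors use the honest rates and report whether laundering took place. They do not name the accounts involved.

## Related Work

Fraudar (Hooi et al. 2016) and FlowScope bound the fraud that can evade a particular dense-subgraph search, with no probabilistic assumption. Recent flow-based methods include densest-flow queries (Jiang et al. 2026) and pass-through templates (Climaco 2026). We know of no result in this line that gives a matching limit for all detectors.

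Square-root laws are known in steganography (Ker 2007), in covert communication (Bash, Goeckel, and Towsley 2013), and for packets inserted into a Poisson stream (Soltani et al. 2015). The last of these corresponds to a single edge of our model.

Detection of a hidden path or set is studied by (Arias-Castro et al. 2008; Addario-Berry et al. 2010). Their lower bounds control the intersections of two random paths or sets, as in (Benjamini, Pemantle, and Peres 1998). We use that computation for Theorem 3. Theorem 1 assumes no bound on path intersections and needs a different argument.

Gaussian approximations under many integer constraints appear in (Barvinok and Hartigan 2010), and in (Isaev, McKay, and Zhang 2025) for expanders of polylogarithmic degree. Those works estimate the probability of a whole constraint vector. We need only one coordinate given the others, and we assume no expansion.

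We also use the Stein–Chen characterization of the Poisson law (Chen 1975; Barbour, Holst, and Janson 1992), stable generating polynomials (Borcea, Brändén, and Liggett 2009; Wagner 2011), and the matching sampler of (Jerrum, Sinclair, and Vigoda 2004). For electrical networks, see (Lyons and Peres 2016).

## Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed multigraph without loops, with $\mathcal V=\mathcal W\cup\{s,t\}$ and $n=|\mathcal V|$. The set $\mathcal W$ holds the inner accounts. The outer source accounts are merged into $s$, and the outer destination accounts into $t$. Edge $e$ runs from its payer $e^-$ to its payee $e^+$. We assume that $\mathcal G$ is connected when directions are ignored, and that it has a directed path from $s$ to $t$.

A *ledger* is an array $N=(N_{e,x})$ of nonnegative integers, where $N_{e,x}$ counts the transfers of amount $x\in\{1,\dots,K\}$ on $e$. When $K=1$ we omit $x$.

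**Trait 1 (honest traffic).** *In an honest ledger the counts $N_{e,x}$ are independent Poisson variables with known means $\lambda_{e,x}$, where $\lambda_{e,1}>0$.*

Let $\mathbf 1_v$ be the unit vectors of $\mathbb Z^{\mathcal V\setminus\{t\}}$, and put $\mathbf 1_t=0$. Define
$$\chi_e=\mathbf 1_{e^-}-\mathbf 1_{e^+},\qquad D(N)=\sum_{e,x}xN_{e,x}\chi_e .$$
Thus $D_v$ is the money that $v$ sends minus the money it receives. We write $T=D_s$ and $B=(D_v)_{v\in\mathcal W}$.

**Trait 2 (balanced laundering).** *For an integer $F\ge1$, an $F$-laundering is a possibly random replacement of the honest ledger $N$ by a ledger $N'$ with $B(N')=B(N)$ and $T(N')\ge T(N)+F$.*

This is an exact form of FlowScope's zeroing out of middle accounts. It places no limit on the number of accounts, the length of chains, or the amount of balanced camouflage.

**Problem 1 (limit of detection).** ***Given*** *$\mathcal G$, the honest rates and $F$,*

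**Find:** *a possibly randomized detector that reads one ledger,*

**Such that:** *its error is least. The error is the probability of an alarm on $N$, plus the largest probability of no alarm on $N'$ over all $F$-launderings.*

We denote the infimum of the error by $\mathrm{err}(F)$. A detector that ignores the ledger has error 1.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $c_e=\sum_x x^2\lambda_{e,x}$ | Variance of the honest amount on $e$ |
| $\beta=\min_e\lambda_{e,1}/c_e$ | Share of unit transfers, equal to 1 if $K=1$ |
| $\gamma(F,\sigma)=2\Phi(-F/(2\sigma))$ | Gaussian error, with $\gamma(F,0)=0$ |
| $\mathrm{ov}(X,X')$ | Overlap $\sum_y\min\{\Pr(X=y),\Pr(X'=y)\}$ |
| $\sigma^2(b)$ | Honest variance of $T$ given $B=b$ |

The overlap equals the least sum of the two error probabilities of a test between $X$ and $X'$. From here on, constants in $O(\cdot)$ are absolute.

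## Proposed metric

For $a:\mathcal V\to\mathbb R$, define the energy
$$\mathcal H(a)=\sum_e c_e\big(a(e^-)-a(e^+)\big)^2 .$$
Let $\phi$ minimize $\mathcal H$ subject to $\phi(s)=1$ and $\phi(t)=0$. It takes values in $[0,1]$. The *effective conductance* is $C=\mathcal H(\phi)$. With $\phi_e=\phi(e^-)-\phi(e^+)$, the optimality condition reads
$$\sum_e c_e\phi_e\big(a(e^-)-a(e^+)\big)=C\big(a(s)-a(t)\big)\quad\text{for all }a. \tag{1}$$

Let $R$ be the largest effective resistance between a node and $t$. Equivalently, $R$ is the least number such that
$$\big(a(v)-a(t)\big)^2\le R\,\mathcal H(a)\quad\text{for all }a\text{ and }v. \tag{2}$$
In particular, $1/C\le R$.

**Definition 1 (electrical score).** *The score of a ledger is*
$$g=\sum_{e,x}x\phi_e(N_{e,x}-\lambda_{e,x})=\sum_{v\ne t}\phi(v)\,(D_v-\mathbb E D_v),$$
*where the expectation is under honest traffic.*

**Interpretation.** On honest ledgers, $g$ has mean 0 and variance $C$. Every $F$-laundering raises it by at least $F$. The score also tolerates departures from Trait 2. If launderers inject $F$ units and the inner accounts that gain money gain $L$ in total, then $g$ rises by at least $F-L$, because $0\le\phi\le1$.

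**Example 1 (one middle layer).** Let $K=1$, and let each middle account $v$ receive from $s$ at rate $I_v$ and pay $t$ at rate $O_v$. Then
$$C=\sum_v \frac{I_vO_v}{I_v+O_v}.$$
This is within a factor of two of $\sum_v\min(I_v,O_v)$, which is FlowScope's flow term evaluated on the mean honest traffic.

## Proposed algorithm: OhmScope

```
Algorithm 1: OhmScope
Input:  graph, honest rates, observed ledger, amount F
1  compute the conductances c_e
2  solve the Laplacian system for phi, with phi(s)=1, phi(t)=0
3  compute the score g of the ledger
4  raise an alarm if g >= F/2
```

Line 2 takes near-linear time to any inverse-polynomial accuracy (Spielman and Teng 2004). An approximate solution with the correct values at $s$ and $t$ only increases the variance of the score slightly. Line 3 is one pass over the ledger.

On poorly connected graphs a linear score can be far from optimal. For unit amounts we then use the following variant.

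```
Algorithm 2: Conditional OhmScope
Input:  as above, and an accuracy delta
1  compute the inner balances B and the inflow T
2  draw approximate samples from the honest law of T given B
3  find a window [a, a+F) that contains the most samples
4  raise an alarm if T >= a+F
```

## Theoretical Analysis

We state five lemmas and then the three theorems. All proofs are in the supplement below.

**Lemma 1.** $\mathrm{err}(F)\ge\mathrm{ov}(D,\,D+F\mathbf 1_s)$.

Let $D^{(\tau)}$ be the vector $D$ when all rates are multiplied by $\tau$. For bounded functions $f$ on $\mathbb Z^{\mathcal V\setminus\{t\}}$, put
$$P_\tau f(y)=\mathbb E f(y+D^{(\tau)}),\qquad \nabla_ef(y)=f(y+\chi_e)-f(y).$$
These operators commute, and $P_\tau P_\Delta=P_{\tau+\Delta}$.

Let $\mathcal Z$ be the set of integer vectors $z$ with $\|z\|_1\le2K$. Call a finite family of functions $(\eta_i)$ *normalized* if $\sum_i\eta_i(y)^2\le1$ for all $y$. Define
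$$\omega(\tau)=\sup\Big(\sum_i\big(P_\tau\eta_i(z_i)-P_\tau\eta_i(0)\big)^2\Big)^{1/2},$$
where the supremum is over normalized families and all choices of $z_i\in\mathcal Z$, with repetitions allowed.

Our connectivity condition is
$$R\le\frac{\beta}{128K^3\log_2(2n)}. \tag{3}$$

**Lemma 2.** *Under (3), $\omega(1/2)\le12K\sqrt{R/\beta}$.*

**Lemma 3.** *Under (3), every bounded $f$ satisfies*
$$\Big|C\,\mathbb E\big[f(D+\mathbf 1_s)-f(D)\big]-\mathbb E\big[g\,f(D)\big]\Big|\le\frac{34K\sqrt R}{\beta}\sqrt C\,\|f\|_\infty .$$

Lemma 2 is the main step. It says that honest traffic hides all small changes of balances at once, even when each test function is matched to its own change. This simultaneous form lets us add up errors over all edges in Lemma 3 without paying for their number.

**Lemma 4.** *Let $X$ be a random element of a countable set. Let $g$ be a function on that set such that $g(X)$ has mean 0 and variance $C\ge1$. Let $A$ be a Markov kernel that always raises $g$ by exactly 1. Suppose that, for all bounded $f$,*
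$$\big|C\,\mathbb E[Af(X)-f(X)]-\mathbb E[g(X)f(X)]\big|\le\varepsilon\sqrt C\,\|f\|_\infty .$$
*If $X_F$ is obtained from $X$ by $F$ steps of $A$, then*
$$\mathrm{ov}(X,X_F)\ge\gamma(F,\sqrt C)-12\varepsilon-15/\sqrt C .$$

**Lemma 5.** *Let $K=1$ and $\Pr(B=b)>0$. The law of $T$ given $B=b$ is unimodal. If $\sigma(b)>0$, its distribution function is within $1/\sigma(b)$ of the normal one with the same mean and variance.*

Lemmas 1 to 4 give our main result.

**Theorem 1 (Electrical Law).** *On every graph, Algorithm 1 has error at most $\gamma(F,\sqrt C)+2K/\sqrt C$. If (3) holds, then for every $F\ge1$,*
$$\mathrm{err}(F)=2\Phi\Big(-\frac{F}{2\sqrt C}\Big)+O\Big(\frac{K\sqrt R}{\beta}\Big),$$
*and the error of Algorithm 1 satisfies the same estimate.*

Fix $K$, $\beta$ and $\alpha\in(0,1)$, and let $n\to\infty$ under (3). The largest amount that can be laundered while keeping every detector's error at least $\alpha$ is then
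$$\big(2\Phi^{-1}(1-\alpha/2)+o(1)\big)\sqrt C .$$
For $\alpha=0.1$ this is about $3.29\sqrt C$. Condition (3) allows individual edges to have arbitrarily small rates.

**Theorem 2 (Every Graph).** *Let $K=1$. On every graph and for every $F\ge1$,*
$$\mathrm{err}(F)=1-\mathbb E\max_a\Pr(a\le T<a+F\mid B),$$
*and*
$$\big|\mathrm{err}(F)-\mathbb E\,\gamma(F,\sigma(B))\big|\le3F^{-2/3}.$$
*Moreover, $\mathrm{err}(F)\le4\,\mathbb E\sigma^2(B)/F^2$ and $\mathbb E\sigma^2(B)\le C$.*

*For rational rates, Algorithm 2 can be implemented with error at most $\mathrm{err}(F)+\delta$, in randomized time polynomial in the input size, $\sum_e\lambda_e$ and $1/\delta$.*

Launderers cannot change $B$. The scale $\sigma(B)$ is therefore a function of the observed ledger that they cannot manipulate.

The launderer behind these two lower bounds may cancel honest transfers. We now remove that power. Let $K=1$, and let $\mathrm{err}^+(F)$ be the optimal error against $F$-launderings with $N'\ge N$. Define the one-way conductance
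$$C^+=\min_{\psi(s)=1,\ \psi(t)=0}\ \sum_e\lambda_e\big(\psi(e^-)-\psi(e^+)\big)_+^2 .$$
Choose a minimizer with values in $[0,1]$, and put
$$\ell_e=\big(\psi(e^-)-\psi(e^+)\big)_+,\qquad \theta_e=\lambda_e\ell_e/C^+ .$$

The optimality condition makes $\theta$ a nonnegative unit flow from $s$ to $t$, and $\psi$ strictly decreases along its edges. A *random chain* leaves each node by an edge chosen in proportion to $\theta$, until it reaches $t$. Let $h_v(e)$ be the probability that a chain started at $v$ uses $e$, with $h_v=0$ if $\theta$ has no outflow at $v$. Then $h_s=\theta$. We measure how concentrated the routes are by
$$\kappa=\max_v\sum_e h_v(e)^2/\lambda_e .$$

**Theorem 3 (Added Transfers Only).** *Let $K=1$. For every $F\ge1$,*
$$\mathrm{err}^+(F)=2\Phi\Big(-\frac F{2\sqrt{C^+}}\Big)+O(\sqrt\kappa).$$
*The upper bound is attained by raising an alarm when $g^+=\sum_e\ell_e(N_e-\lambda_e)$ is at least $F/2$. The lower bound holds even against a launderer who does not see the ledger and sends one unit along each of $F$ independent random chains from $s$.*

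## Worked Examples

We report no experiments. Three calculations with $K=1$ illustrate the theorems.

**Do more layers help the launderer? (Q1)** Take $k\ge2$ transfer steps, with $w$ accounts in each middle layer. Every account sends and receives at total rate $d$, spread evenly over the adjacent layers. The potential falls by $1/k$ at each step, so $C=C^+=wd/k$. Spreading a unit flow evenly shows that $R\le1/d+k/(wd)$, and direct summation gives $\kappa\le k/d$.

Theorem 1 therefore applies when $d$ and $wd/k$ exceed a large multiple of $\log n$. Theorem 3 is sharp when $k/d\to0$. In both ranges the undetectable amount has order $\sqrt{wd/k}$, so longer chains reduce it.

**Is a connectivity condition needed? (Q2)** In Example 1, take $m\ge2$ accounts with all rates equal to $\lambda=1/100$. Then $C=m\lambda/2$ and $R\le100$. Let $X_v$ and $Y_v$ count the transfers into and out of $v$. Since $T-\sum_v\min(X_v,Y_v)$ is a function of $B$,
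$$\mathbb E\sigma^2(B)\le m\,\mathbb E\min(X_v,Y_v)^2\le m\,\mathbb E X_vY_v=m\lambda^2=C/50 .$$
At $F=\lceil\sqrt C\rceil$, Theorem 2 gives error at most $0.08$. The electrical formula tends to $2\Phi(-1/2)>0.6$ as $m\to\infty$. So large conductance and bounded resistance do not suffice for the law.

**Does cancellation matter? (Q3)** Join $s$ and $t$ by one edge in each direction, each of large rate $\lambda$. Then $C=2\lambda$ and $C^+=\lambda$, so cancellation gains a factor of $\sqrt2$. In Example 1 and in Q1, the two conductances agree.

## Conclusion

For Poisson traffic with bounded amounts, a constant share of unit transfers and resistances below $c/\log n$, the amount that balanced laundering can hide is an explicit multiple of $\sqrt C$. A linear score attains this limit. For unit amounts, a conditional variance gives the answer on every graph, and a one-way conductance gives it for added transfers along dispersed routes. We have not determined whether the logarithm in (3) can be removed.

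## Supplement: Proofs

### Two standard facts

**Berry–Esseen.** Consider a sum of independent variables, each within $L$ of its mean, with total variance $\sigma^2>0$. Its distribution function is within $L/\sigma$ of the normal one with the same mean and variance. The bound passes to limits in law when the first two moments converge. By binomial approximation, it holds with $L=1$ for a Poisson variable and for $g^+$, and with $L=K$ for $g$.

**Windows.** Let $Y$ be an integer variable with unimodal mass function $\pi$. The sequence $\pi_q-\pi_{q-F}$ is nonnegative up to some point and nonpositive afterwards. Summing it up to that point gives
$$\mathrm{ov}(Y,Y+F)=1-\max_a\Pr(a\le Y<a+F). \tag{4}$$
If $Y$ has variance $\sigma^2$ and satisfies Berry–Esseen with $L=1$, it follows that
$$\big|\mathrm{ov}(Y,Y+F)-\gamma(F,\sigma)\big|\le\min\{2/\sigma,\ 4\sigma^2/F^2\}. \tag{5}$$
For the second bound, Chebyshev's inequality places both terms in $[0,4\sigma^2/F^2]$.

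### Proof of Lemma 1

Let $p$ be the mass function of $D$. If $p(y)>0$, then $p(y+F\mathbf 1_s)>0$, because we can add $F$ unit transfers along a directed path from $s$ to $t$.

On seeing $D=y$, the launderer draws $N'$ from the honest law conditioned on $D=y+F\mathbf 1_s$. This is an $F$-laundering. Given its own vector $D$, each of $N$ and $N'$ has the honest conditional law. Hence $\mathrm{ov}(N,N')=\mathrm{ov}(D,D+F\mathbf 1_s)$. ∎

### Proof of Lemma 2

*Step 1: a gradient bound.* A Poisson variable $Y$ of mean $\lambda$ satisfies
$$\mathbb E[(Y-\lambda)f(Y)]=\lambda\,\mathbb E[f(Y+1)-f(Y)]. \tag{6}$$
When the rates are multiplied by $\Delta>0$, the variables $(N_{e,1}-\Delta\lambda_{e,1})/\sqrt{\Delta\lambda_{e,1}}$ are orthonormal. By (6), their inner products with $f(y+D^{(\Delta)})$ are $\sqrt{\Delta\lambda_{e,1}}\,\nabla_eP_\Delta f(y)$. Bessel's inequality and $\lambda_{e,1}\ge\beta c_e$ give the pointwise bound
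$$\beta\Delta\sum_ec_e(\nabla_eP_\Delta f)^2\le P_\Delta(f^2). \tag{7}$$

*Step 2: a recursion.* Put $\rho=4K^2R/\beta$. We claim that
$$\omega(\tau+\Delta)\le\sqrt{\rho/\Delta}\,\big(1+\omega(\tau)\big). \tag{8}$$

Take a normalized family $(\eta_i)$ and points $z_i\in\mathcal Z$. Set $u_i=P_{\tau+\Delta}\eta_i$. By (7), the family
$$\zeta_{i,e}=\sqrt{\beta\Delta c_e}\ \nabla_eP_\Delta\eta_i$$
is normalized too.

Write each $z_i$ as a sum of exactly $2K$ terms of the form $\pm\mathbf 1_v$, padding with $\mathbf 1_t=0$. Let $z_{i,0}=0,\dots,z_{i,2K}=z_i$ be the partial sums.

Fix $l\in\{1,\dots,2K\}$. For each $i$, apply (2) to the function $a(v)=u_i(z_{i,l-1}\pm\mathbf 1_v)$, where the sign is that of the $l$th term. We have $a(e^-)-a(e^+)=\pm\nabla_eu_i(y_{i,e})$, with
$$y_{i,e}=\begin{cases}z_{i,l-1}+\mathbf 1_{e^+}&\text{for the plus sign,}\\ z_{i,l-1}-\mathbf 1_{e^-}&\text{for the minus sign.}\end{cases}$$
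In both cases $y_{i,e}\in\mathcal Z$. Summing over $i$ gives
$$\sum_i\big(u_i(z_{i,l})-u_i(z_{i,l-1})\big)^2\le\frac R{\beta\Delta}\sum_{i,e}\big(P_\tau\zeta_{i,e}(y_{i,e})\big)^2 .$$

Jensen's inequality gives $\sum_{i,e}(P_\tau\zeta_{i,e}(0))^2\le1$. By the triangle inequality and the definition of $\omega$, the sum on the right is thus at most $(1+\omega(\tau))^2$. Taking square roots and adding over the $2K$ values of $l$ proves (8).

*Step 3: iteration.* We have $|\mathcal Z|\le(2n)^{2K}$. Grouping the indices by the value of $z_i$ shows that $\sum_i\eta_i(z_i)^2\le|\mathcal Z|$. Hence $\omega(0)\le(2n)^K+1$.

With $\Delta=4\rho$, inequality (8) says that
$$\omega(\tau+4\rho)-1\le\tfrac12\big(\omega(\tau)-1\big).$$
After $J=\lceil K\log_2(2n)\rceil$ steps we obtain $\omega(4\rho J)\le2$. Condition (3) gives $4\rho J\le1/4$. One more use of (8), with $\Delta=1/2-4\rho J\ge1/4$, yields $\omega(1/2)\le6\sqrt\rho=12K\sqrt{R/\beta}$. ∎

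### Proof of Lemma 3

Assume $\|f\|_\infty\le1$. For $0\le i<K$, let $w_{e,i}=\sum_{x>i}x\lambda_{e,x}$, so that $\sum_iw_{e,i}=c_e$. Applying (6) and splitting each jump into unit steps gives
$$\mathbb E[g\,f(D)]=\sum_{e,i}w_{e,i}\,\phi_e\,P_1\nabla_ef(i\chi_e).$$
Applying (1) to $a(v)=P_1f(\mathbf 1_v)$ gives
$$C\,\mathbb E[f(D+\mathbf 1_s)-f(D)]=\sum_{e,i}w_{e,i}\,\phi_e\,P_1\nabla_ef(\mathbf 1_{e^+}).$$

By (7), the family $\eta_{e,i}=\sqrt{\beta w_{e,i}/2}\ \nabla_eP_{1/2}f$ is normalized. The difference of the two right sides is
$$\sqrt{2/\beta}\,\sum_{e,i}\sqrt{w_{e,i}}\,\phi_e\Big(P_{1/2}\eta_{e,i}(i\chi_e)-P_{1/2}\eta_{e,i}(\mathbf 1_{e^+})\Big).$$
Both arguments lie in $\mathcal Z$, and $\sum_{e,i}w_{e,i}\phi_e^2=C$. Compare each value with the value at 0 and apply Cauchy–Schwarz. The difference is then at most
$$\sqrt{2/\beta}\cdot\sqrt C\cdot2\,\omega(1/2)$$
in absolute value. Lemma 2 and $24\sqrt2<34$ finish the proof. ∎

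### Proof of Lemma 4

Let $\mu$ be the law of $X$. Put $Q=\lfloor g+C\rfloor$ and $\varepsilon'=\varepsilon+1/\sqrt C$. The kernel $A$ raises $Q$ by exactly 1. Since $|Q-g-C|\le1$, the hypothesis gives a bound on signed measures:
$$\|C\,\mu A-Q\mu\|_1\le\varepsilon'\sqrt C . \tag{9}$$

Let $Y$ be Poisson with mean $C$ and mass function $\pi$. For $q\ge0$, let $\nu_q$ be the restriction of $\mu$ to $\{Q=q\}$, divided by $\pi_q$. For $i\ge1$, set
$$d_i=\|\nu_{i-1}A-\nu_i\|_1,\qquad r_i=\min\{\Pr(Y<i),\Pr(Y\ge i)\}.$$
Since $i\pi_i=C\pi_{i-1}$, the measure in (9) equals $C\pi_{i-1}(\nu_{i-1}A-\nu_i)$ on $\{Q=i\}$. Hence $\sum_i\pi_{i-1}d_i\le\varepsilon'/\sqrt C$.

Next,
$$C\pi_{i-1}=\mathbb E[(Y-C);\,Y\ge i]=\mathbb E[(C-Y);\,Y<i]\ge \tfrac12 r_i\,\mathbb E|Y-C| .$$
For the inequality when $i>C$, conditioning on $Y\ge i$ can only raise the mean of $(Y-C)_+$. When $i\le C$, conditioning on $Y<i$ can only raise the mean of $(C-Y)_+$. Both unconditional means equal $\frac12\mathbb E|Y-C|$.

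The fourth central moment of $Y$ is $3C^2+C\le4C^2$, so Hölder's inequality gives $\mathbb E|Y-C|\ge\sqrt C/2$. Thus $r_i\le4\sqrt C\,\pi_{i-1}$, and
$$\sum_ir_id_i\le4\varepsilon'. \tag{10}$$

For $q\ge F$, put $o_q=\min(\pi_q,\pi_{q-F})$. Define
$$\xi=\sum_{q\ge F}o_q\nu_q,\qquad \xi'=\sum_{q\ge F}o_q\,\nu_{q-F}A^F .$$
Then $\xi\le\mu$ and $\xi'\le\mu A^F$, so
$$\mathrm{ov}(X,X_F)\ge\|\xi\|_1-\|\xi-\xi'\|_1 .$$
A Markov kernel does not increase the $\ell_1$ norm. Therefore
$$\|\xi-\xi'\|_1\le\sum_{q\ge F}o_q\sum_{i=q-F+1}^qd_i\le\sum_ir_id_i\le4\varepsilon'.$$
The middle inequality holds because the coefficient of $d_i$ involves only those $q$ with $q\ge i$ and $q-F<i$.

It remains to bound $\|\xi\|_1$. Put $m_q=\|\nu_q\|_1$, so that $|m_i-m_{i-1}|\le d_i$. For an independent copy $Y'$ of $Y$, (10) gives
$$\mathbb E|m_Y-m_{Y'}|\le2\sum_ir_id_i\le8\varepsilon'.$$
By Chebyshev's inequality, $\mathbb E\,m_Y=\Pr(Q\ge0)\in[1-1/C,1]$. Hence $\mathbb E|m_Y-1|\le8\varepsilon'+1/C$. Using $o_q\le\pi_q$ and (5), we obtain
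$$\|\xi\|_1=\sum_qo_qm_q\ge\gamma(F,\sqrt C)-\frac2{\sqrt C}-8\varepsilon'-\frac1C .$$
Combining the last bounds proves the lemma. ∎

### Proof of Lemma 5

For an integer $M>\max_e\lambda_e$, replace each $N_e$ by a binomial variable with $M$ trials and success probability $p_e=\lambda_e/M$. Regard each trial as a token that goes to $e^-$ on success and to $e^+$ otherwise. A node $v\ne t$ then receives $D_v+M\deg^{\mathrm{in}}(v)$ tokens. The generating polynomial of the token counts is
$$\prod_e\big(p_ez_{e^-}+(1-p_e)z_{e^+}\big)^M .$$

This polynomial is *stable*, meaning that it does not vanish when all variables have positive imaginary part. Differentiating a stable polynomial, or setting one variable to a real number, gives a stable polynomial or zero (Wagner 2011, Lemma 2.4). The same therefore holds for extracting the coefficient of a power of one variable.

Extract the coefficients that express $B=b$, and set $z_t=1$. For large $M$, the result is a nonzero stable polynomial in $z_s$ with nonnegative coefficients. Its roots are thus real and nonpositive. Factoring it shows that $T$ given $B=b$ is an integer plus a sum of independent Bernoulli variables. Such a sum is unimodal and satisfies Berry–Esseen with $L=1$.

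As $M\to\infty$, the ledger converges in total variation and the fourth moment of $T$ stays bounded. So the conditional law and its first two moments converge. Both properties pass to the limit. ∎

### Proof of Theorem 1

An $F$-laundering raises $g$ by at least $F$. The error of Algorithm 1 is therefore at most $\Pr(g\ge F/2)+\Pr(g<-F/2)$ under honest traffic. Berry–Esseen bounds this by $\gamma(F,\sqrt C)+2K/\sqrt C$.

Now assume (3), which implies $C\ge1/R\ge1$. Apply Lemma 4 with $X=D$ and with $A$ the shift by $\mathbf 1_s$. Lemma 3 supplies its hypothesis with $\varepsilon=34K\sqrt R/\beta$. Together with Lemma 1, this gives
$$\mathrm{err}(F)\ge\gamma(F,\sqrt C)-408K\sqrt R/\beta-15/\sqrt C .$$
Since $1/\sqrt C\le\sqrt R$ and $\beta\le1$, the theorem follows. ∎

### Proof of Theorem 2

*The optimal error.* Lemma 1, Lemma 5 and (4) give the lower bound in the exact formula.

For the upper bound, choose a window $[a,a+F)$ using only $B$ and private randomness, and raise an alarm when $T\ge a+F$. A laundering preserves $B$. It can therefore escape only when the honest value of $T$ is below $a$. The error is thus at most the probability that the honest $T$ lies outside the window. Choosing the best window proves the formula.

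The normal approximation follows from (5), applied given $B$, because
$$\min\{2/\sigma,\ 4\sigma^2/F^2\}\le3F^{-2/3}\quad\text{for all }\sigma\ge0 .$$
Chebyshev's inequality gives $\mathrm{err}(F)\le4\,\mathbb E\sigma^2(B)/F^2$. Since $T-g$ is a function of $B$, we also have $\mathbb E\sigma^2(B)\le\operatorname{Var}g=C$.

*The algorithm.* Use the token model of Lemma 5 with $M>\max\{\max_e\lambda_e,\ \sum_e\lambda_e^2/\delta\}$. Its ledger is within $\sum_eMp_e^2\le\delta$ of the Poisson ledger in total variation. Averaged over the honest $B$, the two conditional laws of $T$ are then within $2\delta$.

Treat $s$ and $t$ as one outside node. The condition $B=b$ fixes the number $k_v$ of tokens at every inner node, and hence at the outside node too. Give node $v$ exactly $k_v$ slots. Join each token to each slot, with weight equal to the probability that the token goes to that slot's node.

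Every feasible assignment of tokens corresponds to exactly $\prod_vk_v!$ perfect matchings. A perfect matching drawn in proportion to the product of its weights therefore gives the correct conditional assignment. Tokens on edges between $s$ and $t$ are independent of $B$ and are sampled separately. Together these choices determine $T$. If no assignment is feasible, use any window; this case is covered by the total variation bound.

Jerrum, Sinclair, and Vigoda (2004) give a fully polynomial randomized approximation scheme for the permanent of a nonnegative matrix. By self-reducibility, it samples weighted perfect matchings within any inverse-polynomial total variation distance in polynomial time.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\delta^{-2}\log(2/\delta))$ samples estimate all window probabilities within $\delta$, except with probability $\delta$. The selected window thus gives error at most $\mathrm{err}(F)+O(\delta)$. Rescaling $\delta$ finishes the proof. ∎

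### Proof of Theorem 3

We may assume $\kappa\le1/2$, since otherwise the estimate is trivial. Taking $v=s$ in the definition of $\kappa$ shows that $1/C^+\le\kappa$.

The score $g^+$ has mean 0 and variance $C^+$. If $N'\ge N$ is an $F$-laundering, then
$$g^+(N')-g^+(N)\ge\sum_e\big(\psi(e^-)-\psi(e^+)\big)(N'_e-N_e)=T(N')-T(N)\ge F .$$
Berry–Esseen gives the upper bound as in Theorem 1.

For the lower bound, let $A$ add one transfer on each edge of a random chain $\Gamma$ from $s$. The potential $\psi$ decreases along $\Gamma$ from 1 to 0, so $A$ raises $g^+$ by exactly 1. The law of the resulting ledger has density
$$\mathbb E_\Gamma\prod_{e\in\Gamma}\frac{N_e}{\lambda_e}=\sum_{S\subseteq\mathcal E}\Pr(S\subseteq\Gamma)\prod_{e\in S}\frac{N_e-\lambda_e}{\lambda_e}=1+\frac{g^+}{C^+}+U$$
with respect to the honest law, where $U$ collects the terms with $|S|\ge2$. The products are orthogonal, so
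$$\mathbb E\,U^2=\sum_{|S|\ge2}\frac{\Pr(S\subseteq\Gamma)^2}{\prod_{e\in S}\lambda_e}.$$

The edges of $S$ can occur on a chain in at most one order $e_1,\dots,e_j$. By the Markov property,
$$\Pr(S\subseteq\Gamma)=h_s(e_1)\,h_{e_1^+}(e_2)\cdots h_{e_{j-1}^+}(e_j).$$
Sum over $e_j,e_{j-1},\dots,e_1$ in turn. The sets of size $j$ contribute at most $\kappa^{j-1}/C^+$, and so $\mathbb E\,U^2\le2\kappa/C^+$.

For bounded $f$ it follows that
$$\big|C^+\,\mathbb E[Af(N)-f(N)]-\mathbb E[g^+f(N)]\big|=C^+\big|\mathbb E[Uf(N)]\big|\le\sqrt{2\kappa}\,\sqrt{C^+}\,\|f\|_\infty .$$
Lemma 4 now shows that, against $F$ independent chains, every detector has error at least $\gamma(F,\sqrt{C^+})-O(\sqrt\kappa)$. ∎
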